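# Dimension-Free Bounds on Disconnectedness and Replica Exchange Mixing for Algebraic Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact observation of $m$ rational functions of degree $d$ confines a Bayesian posterior to an implicit manifold in $\mathbb R^n$. This manifold can have exponentially many components in $n$, and finding a point on it is NP-hard. We prove that neither difficulty occurs for typical data, whatever the functions are. Under a Gaussian prior, with probability $1-\delta$ over the data, at most $(md/\delta)^{Cmd^3}$ components carry all but $\delta$ of the posterior mass. A two-replica exchange chain reaches the posterior in $(md/\delta)^{Cmd}$ steps. Both bounds are independent of $n$ and of the coefficients, and no assumption is made on curvature, reach or conditioning. For fixed $d$, the exponent in the component bound is optimal in $m$ up to a logarithm. For an arbitrary log-concave prior, the number of steps is polynomial in $n$.

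## 1 Introduction

In a structurally non-identifiable model, the data determine only certain combinations $\xi(x)\in\mathbb R^m$ of the parameters $x\in\mathbb R^n$. These combinations are often rational functions. Recovering the parameters then requires sampling on a fiber $\mathcal M_y=\{\xi=y\}$. Symmetries and sign ambiguities can split the fiber into components, and a local sampler stays in the component where it starts.

Wang and Han (2026) address this problem by exchanging states between a constrained chain and a relaxed ambient chain. Their analysis gives no convergence rate, and it leaves two basic questions open. How many components must a sampler find? Can it find them, with the correct weights, at a cost that does not explode with the number of parameters?

For arbitrary data the answers are discouraging. One quartic constraint can produce $2^n$ components of equal mass, or encode an NP-hard problem (Section 5). In a Bayesian inverse problem, however, the datum is $Y=\xi(X)$ with $X$ drawn from the prior. We keep $\xi$ arbitrary and use only this randomness. With $d$ the degree and $D=md$, we prove the following.

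1. **Few components matter.** For a Gaussian prior, with probability $1-\delta$, at most $(D/\delta)^{Cd^2D}$ components of $\mathcal M_Y$ carry posterior mass $1-\delta$ (Theorem 4.5).
2. **One slice suffices.** Restriction to a random slice of dimension $k$ changes the Gaussian inverse problem by at most $CD\log k/\sqrt k$ in total variation (Theorem 4.6).
3. **Replica exchange mixes.** A chain that exchanges random slices converges in $(D/\delta)^{CD}$ steps for a Gaussian prior, and in $(nD/\delta)^{CD}$ steps for any log-concave prior (Theorems 4.8 and 4.9). It needs no starting point on the manifold and no temperature ladder.

The proofs rest on two ideas. First, a real fiber may be tiny, but its complexification is a minimal submanifold and is therefore large. This bounds the volume of the image of a $k$-dimensional slice by a polynomial in $k$. Second, hypercontractivity shows that a component of small mass also has small mass on a random slice. A slice meets too few components for the small ones to fill it.

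Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the results and their proofs. Section 5 gives lower bounds and further priors, and Section 6 discusses limitations.

## 2 Related Work

Sampling a manifold through random linear sections was developed by Mangoubi and Edelman (2015) and Breiding and Marigliano (2020). Lelièvre, Stoltz and Zhang (2023) use several roots of a projection equation to move between components. Wang, Han and Li (2026) use moves along fibers in non-identifiable models. Our sampler is a variant of the random section method. Its efficiency depends on how often a section meets the manifold, and our contribution is a lower bound that is uniform over all constraints of a given degree.

The classical bound on the number of components is exponential in $n$ (Milnor, 1964). For one polynomial, the surface area bound of Kane (2011) and Gaussian isoperimetry limit the fragmentation of $\{\xi>y\}$, but that argument is specific to codimension one. In higher codimension, the waist theorem of Gromov (2003) provides one large fiber, while for general continuous maps most fibers can be small (Alpert and Guth, 2015).

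Quantitative Sard theorems (Yomdin, 1983) bound image volumes through derivatives. The version of Lerario, Rizzi and Tiberio (2024), which also covers near-critical sets, has a constant exponential in the source dimension. For the whole image we obtain a polynomial constant. Kosov and Zhukova (2026) prove dimension-free *upper* bounds on polynomial image measures under a nondegeneracy condition. We need *lower* bounds on the density at typical points, component by component.

The substitution $x=Za$ used below is that of Ghazi, Kamath and Raghavendra (2018), who show that it preserves correlations between polynomials. Klartag and Regev (2011) used hypercontractivity to study random sections of sets. Lemma 3.2 is essentially due to Kane (2011, 2012), and the coupling in Lemma 4.7 is that of Corcoran and Tweedie (2002).

## 3 Background

Throughout, $n>m\ge1$, $d\ge2$, $D=md$ and $0<\delta\le 1/2$. The letters $C,c$ denote positive absolute constants, and $|A|$ is the volume of a set $A$.

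**Assumption 3.1 (Constraint function).** The map $\xi=(\xi_1,\dots,\xi_m)$ satisfies:

(i) $\xi_i=P_i/Q_i$ for real polynomials $P_i,Q_i$ on $\mathbb R^n$ of degree at most $d$;

(ii) $J=\sqrt{\det(\nabla\xi^\top\nabla\xi)}$ is not identically zero.

This is our only assumption on $\xi$, and it is in force throughout. Define
$$Q=\prod_i Q_i^2,\qquad \omega=Q\,\mathrm d\xi_1\wedge\dots\wedge \mathrm d\xi_m=\bigwedge_i(Q_i\,\mathrm dP_i-P_i\,\mathrm dQ_i).\tag{1}$$
The coefficients of $\omega$ are polynomials of degree at most $2D-m$, and their Euclidean norm is $|\omega|=QJ$. The fibers are $\mathcal M_y=\{x:Q(x)\ne0,\ \xi(x)=y\}$. They are smooth for almost every $y$.

Let $X$ have prior density $\varphi$. It is standard Gaussian unless a general log-concave prior is specified. By the coarea formula, $Y=\xi(X)$ has a density $\rho$. With $\sigma$ the surface measure on $\mathcal M_y$, we consider two targets:
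$$\mu_y(\mathrm dx)=\frac{\varphi(x)\,\sigma(\mathrm dx)}{J(x)\rho(y)},\qquad \bar\mu_y(\mathrm dx)\propto\varphi(x)\,\sigma(\mathrm dx).$$
The first is the law of $X$ given $Y=y$. The second has the form targeted by the constrained chain of Wang and Han (2026).

Multiplying $P_1$ and $Q_1$ by constants only rescales the first data coordinate. We therefore normalize
$$\mathbb E\,Q(X)=\mathbb E|\omega_X|^2=1.\tag{2}$$

### 3.1 Classical Tools

**(T1) Bézout and Milnor.** A square polynomial system has at most as many nonsingular solutions as the product of its degrees. A subset of $\mathbb R^N$ defined by polynomial equations of degree at most $b$ has at most $b(2b-1)^{N-1}$ components (Milnor, 1964).

**(T2) Anticoncentration** (Carbery and Wright, 2001). For a nonzero polynomial $f$ of degree at most $r$ in a log-concave random vector, $\mathbb P(|f|\le\epsilon\|f\|_2)\le Cr\epsilon^{1/r}$.

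**(T3) Hypercontractivity** (Nelson, 1973). On Gaussian space, let $T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}X)$. These operators are self-adjoint and satisfy $T_sT_{s'}=T_{ss'}$. The function $s\mapsto\langle f,T_sf\rangle$ is a power series with nonnegative coefficients. For $0\le u\le1$,
$$\langle h,T_uh\rangle\le\|h\|_{1+u}^2\le\big(\|h\|_1\|h\|_\infty^u\big)^{2/(1+u)}.$$

**(T4) Mean value inequality** (Michael and Simon, 1973). Let $V\subset\mathbb C^l$ be a complex submanifold of dimension $j$; in particular $V$ is minimal. Let $g\ge0$ be smooth and subharmonic on $V$, with support meeting each closed ball in a compact set. For $z_0\in V$,
$$\int_{V\cap\{|z-z_0|<s\}}g\ \ge\ g(z_0)\,\kappa_js^{2j},$$
where $\kappa_j$ is the volume of the unit ball of $\mathbb C^j$.

**(T5) Bernstein's growth inequalities.** A vector-valued trigonometric polynomial of degree at most $r$ satisfies $|g(i\theta)|\le e^{r|\theta|}\max_{\mathbb R}|g|$ for real $\theta$. A polynomial of degree at most $r$ satisfies $|g(\zeta)|\le(2|\zeta|+1)^r\max_{[-1,1]}|g|$ for $\zeta\in\mathbb C$.

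### 3.2 Gaussian Slices

Let $\Gamma$ denote an $m\times m$ matrix of independent standard Gaussians. For a large constant $C_1$, set
$$\tau=(\delta/D)^{C_1D},\qquad \mathcal G=\{Q\ge\tau,\ J\ge\tau\},\qquad B=\frac{d^m}{(2\pi)^{m/2}\tau}.$$

**Lemma 3.1 (Regular set).** *For any log-concave prior, $\mathbb P(X\notin\mathcal G)\le\delta$. Also $\mathbb P(|\det\Gamma|\le\tau\,\mathbb E|\det\Gamma|)\le\delta$.*

*Proof.* By (2) and (T2), applied to $Q$ and $|\omega|^2$, each of the events $Q<\tau$ and $|\omega|<3\tau/\delta$ has probability at most $\delta/3$. By Markov's inequality, so does $Q>3/\delta$. Outside these events, $J=|\omega|/Q\ge\tau$. The second claim is (T2) for $\det\Gamma$. ∎

A *Gaussian slice* is an $n\times k$ matrix $Z$ of independent standard Gaussians. We let $a$ be uniform on $\mathbb S^{k-1}$ and independent of $Z$, so that $Za$ has the law of $X$.

For $k=m+1$, let $J_Z(a)$ be the absolute Jacobian of $a\mapsto\xi(Za)$ on $\mathbb S^m$. Let $R_y(Z)$ be the set of $a\in\mathbb S^m$ with $Za\in\mathcal M_y$ and $J_Z(a)\neq0$. Its elements are nonsingular solutions of the equations $|a|^2=1$ and $P_i(Za)=y_iQ_i(Za)$. Hence $\#R_y(Z)\le2d^m$.

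**Lemma 3.2 (Crofton formula).** *For Borel $f\ge0$,*
$$\int\mathbb E\sum_{a\in R_y(Z)}f(Za)\,\mathrm dy=2(2\pi)^{m/2}\,\mathbb E[f(X)J(X)].\tag{3}$$
*Consequently, for Borel $A\subset\mathbb R^m$ and $0\le u<1$,*
$$T_u\mathbf 1_{\mathcal G\cap\xi^{-1}(A)}\le B\,|A|\,(1-u^2)^{-m/2}.\tag{4}$$

*Proof.* By the area formula, the left side of (3) is the integral of $\mathbb E[f(Za)J_Z(a)]$ over $\mathbb S^m$. For fixed $a$, the vector $Za$ and the images under $Z$ of an orthonormal basis of $a^\perp$ are independent standard Gaussians. Therefore
$$J_Z(a)=J(Za)\,|\det\Gamma|,\qquad |\mathbb S^m|\,\mathbb E|\det\Gamma|=2(2\pi)^{m/2},\tag{5}$$
with $\Gamma$ independent of $Za$. The second identity holds because $|\det\Gamma|$ is a product of independent $\chi_1,\dots,\chi_m$ variables. This proves (3).

Taking $f=\mathbf 1_A\circ\xi$ gives $\mathbb E[\mathbf 1_A(\xi(X))J(X)]\le d^m(2\pi)^{-m/2}|A|$. This inequality does not use (2). We may thus apply it to the map $g\mapsto\xi(ux+\sqrt{1-u^2}\,g)$, whose Jacobian is $(1-u^2)^{m/2}J$. Since $J\ge\tau$ on $\mathcal G$, we obtain (4). ∎

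### 3.3 Challenges

Inequality (4) says that the data density coming from $\mathcal G$ is at most $B$. We need the converse: a typical component contributes a density not much smaller than $B$. Bounding each coordinate of $Y$ separately cannot give this. For example, $\xi=(f,\ f^2+\epsilon g)$ has an image that is a thin curved band, and a Jacobian of order $\epsilon$. The size of the image must be controlled by the form $\omega$ alone.

## 4 Method

### 4.1 The Volume of the Image

**Theorem 4.1 (Image volume).** *Let $l>m$, and let $F$ be a rational map from $\mathbb C^l$ to $\mathbb C^m$ whose numerators and denominators have degree at most $b$. Define $Q_F$ and $\omega_F$ as in (1). Let $r,\tau>0$, and suppose that the coefficients of $\omega_F$ are bounded by $H$ on $\{|z|\le 2lr\}$. Then the set*
$$\mathcal E=\mathbb R^m\cap F\big(\{|z|\le r,\ |Q_F(z)|\ge\tau\}\big)$$
*satisfies $|\mathcal E|\le 6\,(16\,b\,l^2r)^mH/\tau$.*

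*Proof.* Put $R=2lr$ and $j=l-m$. The critical values of $F$ lie in a proper complex algebraic set, which meets $\mathbb R^m$ in a null set. So for almost every real $y$, the fiber $V_y=\{Q_F\ne0,\ F=y\}$ is empty or a complex submanifold of dimension $j$. We estimate
$$\mathcal I=\int_{\mathbb R^m}\Big(\int_{V_y\cap\{|z|<R\}}|Q_F|\Big)\mathrm dy$$
from both sides.

*Lower bound.* Choose a smooth convex nondecreasing function $\chi$ that vanishes near $0$ and satisfies $\chi(t)\le t$ and $\chi(\tau)\ge\tau/2$. Then $g=\chi(|Q_F|)$ is plurisubharmonic and vanishes near $\{Q_F=0\}$, so (T4) applies on $V_y$. For $y\in\mathcal E$, apply it with radius $R-r$ at a point $z_0\in V_y$ with $|z_0|\le r$ and $|Q_F(z_0)|\ge\tau$. This gives
$$\mathcal I\ge\frac\tau2\,|\mathcal E|\,\kappa_j(R-r)^{2j}\ge\frac{\tau}{2e}\,|\mathcal E|\,\kappa_jR^{2j}.$$

*Upper bound.* By the Cauchy–Binet formula, the volume form of $V_y$ is the sum of the pullbacks of Lebesgue measure under the $\binom lm$ coordinate projections to $\mathbb C^j$. Fix one projection and a point $w\in\mathbb C^j$ with $|w|<R$. Write $z=(\zeta,w)$ and $h(\zeta)=F(\zeta,w)$. Define
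$$\Sigma=\{\zeta\in\mathbb C^m:\ |(\zeta,w)|<R,\ Q_F\ne0,\ \det h'\ne0,\ h(\zeta)\in\mathbb R^m\}.$$
This is a real $m$-dimensional manifold, and $h:\Sigma\to\mathbb R^m$ is a local diffeomorphism. By the area formula, the contribution of $w$ to $\mathcal I$ is
$$\int_{\mathbb R^m}\sum_{\zeta\in\Sigma,\ h(\zeta)=y}|Q_F|\,\mathrm dy=\int_\Sigma|Q_F\det h'|\;|\mathrm d\zeta_1\wedge\dots\wedge\mathrm d\zeta_m|.\tag{6}$$
Here $Q_F\det h'$ is a coefficient of $\omega_F$, so it is bounded by $H$.

Expand $\mathrm d\zeta_1\wedge\dots\wedge \mathrm d\zeta_m$ into $2^m$ real coordinate forms. Each corresponds to a projection $\Sigma\to[-R,R]^m$. Let $p_i/q_i$ be the given representation of $h_i$. The regular preimages of a point under the projection are nonsingular solutions of the $m$ equations $\operatorname{Im}(p_i\bar q_i)=0$ in the remaining $m$ real unknowns. By (T1), there are at most $(2b)^m$ of them.

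Thus (6) is at most $H\,2^m(2R)^m(2b)^m$. Integrating over $w$ and summing over projections gives
$$\mathcal I\le l^m\kappa_jR^{2j}H(8bR)^m.$$
Comparing the two bounds proves the theorem. ∎

We now apply Theorem 4.1 to a Gaussian slice. The normalization (2) controls $\omega$ at $Za$ only for $|a|=1$, so we work on the complexification of the sphere.

**Proposition 4.2 (Image of a slice).** *For $k\ge m+3$,*
$$\mathbb E\,\big|\xi(\mathcal G\cap Z\mathbb S^{k-1})\big|\le k^{CD}/\tau.$$

*Proof.* Write $z\cdot z'=\sum z_iz_i'$. For $(u,t)\in\mathbb C\times\mathbb C^{k-2}$, define $z=\psi(u,t)$ by
$$z_1+iz_2=u,\qquad z_1-iz_2=-2t_1-u\,(t\cdot t),\qquad (z_3,\dots,z_k)=e_1+ut.$$
The map $\psi$ has degree $3$, and $\psi\cdot\psi=1$. Every $a\in\mathbb S^{k-1}$ with $|a_1|\ge k^{-1/2}$ equals $\psi(u,t)$ for
$$u=a_1+ia_2,\qquad t=\big((a_3,\dots,a_k)-e_1\big)/u,$$
and then $|(u,t)|\le2k$. The sphere is covered by $k$ coordinate permutations of this region.

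Apply Theorem 4.1 to $F=\xi\circ Z\circ\psi$ with $l=k-1$, $b=3d$ and $r=2k$. Since $d^m\le2^D$, it suffices to find a bound $H$ for $\omega_F=\psi^*Z^*\omega$ on the ball of radius $4k^2$ with $\mathbb EH\le k^{CD}$.

Let $\Omega=(\sum_i z_i\,\mathrm dz_i)\wedge Z^*\omega$. Its coefficients have degree at most $2D$. If $z\cdot z=1$ and $z\cdot v_i=0$ for all $i$, then
$$(Z^*\omega)_z(v_1,\dots,v_m)=\Omega_z(z,v_1,\dots,v_m).$$
This applies when $z=\psi(u,t)$ and the $v_i$ are partial derivatives of $\psi$. On the ball in question, all these vectors have norm at most $k^C$.

A point with $z\cdot z=1$ has the form $\cos(i\theta)\,e+\sin(i\theta)\,e'$, where $e,e'$ are real and orthonormal and $\exp|\theta|\le2|z|$. By (T5), $|\Omega_z|\le(2|z|)^{2D}\max_{\mathbb S^{k-1}}|\Omega|$. We can therefore take $H=k^{CD}\max_{\mathbb S^{k-1}}|\Omega|$.

Polynomials of degree at most $2D$ on the sphere form a rotation-invariant space of dimension at most $(k+1)^{2D}$. Its reproducing kernel equals this space's dimension on the diagonal, so
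$$\max_{\mathbb S^{k-1}}|\Omega|^2\le(k+1)^{2D}\,\mathbb E_a|\Omega_a|^2.$$
For fixed $a$, $|\Omega_a|$ is the norm of the restriction of $(Z^*\omega)_a$ to $a^\perp$. The restriction of $Z$ to $a^\perp$ is independent of $Za$, so
$$\mathbb E_Z|\Omega_a|^2=\binom{k-1}m\,m!\ \mathbb E|\omega_X|^2\le k^m.$$
Hence $\mathbb EH\le k^{CD}$. ∎

### 4.2 From Slices to the Ambient Space

For Borel $S\subset\mathcal G$, let $\rho_S(y)$ be the density of the measure $A\mapsto\mathbb P(X\in S,\ Y\in A)$. Let $\rho_S(y\mid Z)$ be the density of $A\mapsto\mathbb P(Za\in S,\ \xi(Za)\in A\mid Z)$. The latter exists for $k\ge m+1$, since $a\mapsto\xi(Za)$ almost surely has rank $m$ almost everywhere. We have $\mathbb E\rho_S(y\mid Z)=\rho_S(y)$, and $\rho_S\le B$ by (4).

**Lemma 4.3 (Second moments).** *Let $K>0$. For almost every $y$, the following hold with $\alpha=\rho_S(y)$.*

*(i) If $\alpha<Be^{-K}$ and $k=2p+m+3$ with $p\in\mathbb N$, then*
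$$\mathbb E\,\rho_S(y\mid Z)^2\le\alpha B\,2^mk\Big(\frac{12p}{eK}\Big)^p.$$

*(ii) If $\alpha\ge Be^{-K}$, $L=K+m+4$ and $k\ge L^2$, then*
$$\mathbb E\big(\rho_S(y\mid Z)-\alpha\big)^2\le C\alpha^2L^2/k.$$

*Proof.* Let $A$ be a small dyadic cube containing $y$, and put $f=\mathbf 1_{S\cap\xi^{-1}(A)}/|A|$. By Lebesgue differentiation and Fatou's lemma, it suffices to prove the bounds for $\mathbb E_af(Za)$, with $\alpha$ now denoting $\mathbb Ef(X)$. We may assume $\alpha<Be^{-K}$ in case (i), and $\alpha\ge Be^{-K-1}$ in case (ii).

For independent uniform $a,a'$, the Gaussian vectors $Za$ and $Za'$ have correlation $s=a\cdot a'$. Hence
$$\mathbb E_Z\big(\mathbb E_af(Za)\big)^2=\mathbb E_s\langle f,T_sf\rangle.$$
The variable $s$ has density $c_k(1-s^2)^{(k-3)/2}$ on $[-1,1]$, with $2c_k\le\sqrt k$. By (4), $\|T_uf\|_\infty\le B(1-u^2)^{-m/2}$.

(i) Put $t=1-s^2$, $u=|s|^{1/3}$ and $\theta=(1-u)/(1+u)$. Then $1-u^2\ge t/3$ and $\theta\ge t/12$. Applying (T3) to $h=T_uf$ gives
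$$\langle f,T_sf\rangle\le\langle h,T_uh\rangle\le\alpha^{1+\theta}\big(B(3/t)^{m/2}\big)^{1-\theta}\le\alpha B\,2^mt^{-m/2}e^{-Kt/12}.$$
Now use $e^{-Kt/12}\le(12p/(eK))^p\,t^{-p}$ and $\mathbb E\,t^{-m/2-p}=2c_k\le k$.

(ii) Let $\Phi(s)=\langle f,T_sf\rangle/\alpha^2$. For $0\le s\le1/4$, apply (T3) with $h=T_{1/2}f$ and $u=4s$. Since $\|h\|_\infty\le\alpha e^L$, this gives $\Phi(s)\le e^{8Ls}$. For $s\ge1/4$,
$$\Phi(s)\le\|T_sf\|_\infty/\alpha\le e^{8Ls}(1-s^2)^{-m/2}.$$

Let $\Psi$ be the even part of $\Phi-1$. Its power series has nonnegative coefficients and no constant term. So $\Psi(s)\le L^2s^2\Phi(1/L)$ for $|s|\le1/L$, and $\Psi(s)\le L^2s^2\Phi(|s|)$ otherwise. In both cases,
$$\Psi(s)\le e^8L^2s^2e^{8L|s|}(1-s^2)^{-m/2}.$$
Since $k\ge L^2\ge2(m+3)$, the variance divided by $\alpha^2$ is
$$\mathbb E\Psi(s)\le e^8L^2\sqrt k\int_{\mathbb R}s^2e^{8\sqrt k|s|-ks^2/4}\,\mathrm ds=CL^2/k.\qquad∎$$

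**Proposition 4.4 (Light pieces are rare).** *Let $S_1,\dots,S_N$ be a semialgebraic partition of $\mathcal G$, and let $1\le\beta\le3d$. Suppose that, for all $k$, $Z$ and $y$, the set $\mathcal M_y\cap Z\mathbb S^{k-1}$ meets at most $\beta^{k+m}$ pieces. Then there is $0<K\le C\beta^2D\log(D/\delta)$ such that*
$$\eta:=\sum_j\int_{\{\rho_{S_j}<Be^{-K}\}}\rho_{S_j}(y)\,\mathrm dy\le\delta.$$

*Proof.* Let $p=\lceil C_2D\log(D/\delta)\rceil$, $k=2p+m+3$ and $K=12\beta^2p$. In the definition of $\eta$, write $\rho_{S_j}(y)=\mathbb E\rho_{S_j}(y\mid Z)$. The function $\rho_{S_j}(\cdot\mid Z)$ vanishes almost everywhere outside $\xi(S_j\cap Z\mathbb S^{k-1})$. By hypothesis and Proposition 4.2,
$$\mathbb E\sum_j\big|\xi(S_j\cap Z\mathbb S^{k-1})\big|\le\beta^{k+m}k^{CD}/\tau.$$
The Cauchy–Schwarz inequality in $(Z,j,y)$ and Lemma 4.3(i) give
$$\eta^2\le\frac{\beta^{k+m}k^{CD}}\tau\cdot\eta\,B\,2^mk\,(e\beta^2)^{-p}.$$
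The powers of $\beta$ cancel up to the factor $\beta^{2m+3}\le k^{CD}$. Thus $\eta\le k^{CD}\tau^{-2}e^{-p}$, with $C$ independent of $C_2$.

Finally, $\log k\le\log(12C_2)+2\log(D/\delta)$ and $\log(1/\tau)=C_1D\log(D/\delta)$. So $\eta\le\delta$ when $C_2$ is a sufficiently large absolute constant. ∎

The trivial partition satisfies the hypothesis with $\beta=1$. Together with Lemma 3.1, it gives a number $K_0\le CD\log(D/\delta)$ such that
$$\mathbb P\big(X\in\mathcal G\ \text{ and }\ \rho_{\mathcal G}(Y)\ge Be^{-K_0}\big)\ge1-2\delta.\tag{7}$$
The partition into components gives our first main theorem.

**Theorem 4.5 (Dimension-free component bound).** *Let the prior be standard Gaussian. With probability at least $1-\delta$, there is a collection of at most*
$$(D/\delta)^{Cd^2D}$$
*connected components of $\mathcal M_Y$ whose total $\mu_Y$-mass is at least $1-\delta$.*

*Proof.* By semialgebraic triviality (Hardt, 1980), $\mathbb R^m$ has a finite semialgebraic partition into sets $A_i$ such that $\xi^{-1}(A_i)$ is semialgebraically homeomorphic over $A_i$ to a product $A_i\times F_i$. Split each $F_i$ into its components. This partitions $\{Q\ne0\}$ into finitely many sets, each meeting every fiber in one component or not at all. Let the $S_j$ be their intersections with $\mathcal G$.

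The set $\mathcal M_y\cap Z\mathbb S^{k-1}$ is a continuous image of
$$\{(a,t)\in\mathbb R^{k+m}:\ |a|^2=1,\ P_i(Za)=y_iQ_i(Za),\ t_iQ_i(Za)=1\ \text{for all }i\}.$$
By (T1), it has at most $(2d+1)^{k+m}$ components, and each of them meets at most one $S_j$. So Proposition 4.4 applies with $\beta=2d+1$.

Since $\sum_j\rho_{S_j}(y)\le B$, at most $e^K$ indices satisfy $\rho_{S_j}(y)\ge Be^{-K}$. Let $\mathcal U_y$ be the union of the corresponding components of $\mathcal M_y$. Lemma 3.1 and Proposition 4.4 give $\mathbb E\,\mu_Y(\mathcal M_Y\setminus\mathcal U_Y)\le2\delta$. Use $\delta^2/2$ in place of $\delta$ and apply Markov's inequality. ∎

**Theorem 4.6 (Reduction to one slice).** *Let the prior be standard Gaussian. For $k\ge m+1$,*
$$\mathbb E_Z\big\|\operatorname{Law}(\xi(Za)\mid Z)-\operatorname{Law}(Y)\big\|_{\rm TV}\le\frac{CD\log k}{\sqrt k}.$$
*Now take $Z$ independent of $Y$. Draw $a^*$ from the law of $a$ given $Z$ and $\xi(Za)=Y$, with an arbitrary choice where this law is undefined. Then $\mathbb E\|\operatorname{Law}(Za^*\mid Y)-\mu_Y\|_{\rm TV}$ obeys the same bound.*

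*Proof.* The claim is trivial if $k<D^2$. Otherwise take $\delta=k^{-1/2}$ in (7), so that $L=K_0+m+4\le CD\log k$. The claim is again trivial if $k<L^2$, so assume $k\ge L^2$.

The total variation distance is at most
$$\mathbb P(X\notin\mathcal G)+\int\big(\rho_{\mathcal G}(y)-\rho_{\mathcal G}(y\mid Z)\big)_+\,\mathrm dy.$$
By (7), the first term and the integral over $\{\rho_{\mathcal G}<Be^{-K_0}\}$ total at most $2\delta$. By Lemma 4.3(ii), the rest has expectation at most $CL/\sqrt k$. This proves the first claim.

The pairs $(Y,Za^*)$ and $(\xi(Za),Za)$ arise from $(Z,Y)$ and $(Z,\xi(Za))$ through the same Markov kernel. Their laws therefore obey the same bound. The second pair has the law of $(Y,X)$, and both pairs have the same first marginal. This gives the second claim. ∎

The polynomials $P_i\circ Z$ and $Q_i\circ Z$ are determined by their values at $\binom{k+d}{d}$ points. For fixed $d$, posterior sampling to average accuracy $\delta$ thus needs a number of evaluations of the $P_i,Q_i$ that is polynomial in $m/\delta$. These evaluations can be made before the data are seen.

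### 4.3 Replica Exchange

As Wang and Han (2026) observe, the constrained and ambient targets are mutually singular, so the classical exchange rule does not apply to points. It does apply to slices.

A *slicing scheme* consists of a random slice $Z$ with law $\nu$, a map $x_Z$ from an $m$-dimensional parameter space to $\mathbb R^n$, and a density $\varphi_Z$ on that space. If $Z\sim\nu$ and $a\sim\varphi_Z$, then $X=x_Z(a)$ must follow the prior. We call the resulting law of $(Z,a,X,Y)$ the *joint law*. We use two schemes.

- **Spherical scheme (Gaussian prior).** Here $Z$ is a Gaussian slice with $k=m+1$, $x_Z(a)=Za$, and $\varphi_Z=1/|\mathbb S^m|$.
- **Flat scheme (log-concave prior).** Here $Z=(x,V)$, where $x$ is a prior draw and each of the $m$ columns $v_i$ of $V$ is a difference of two prior draws, all independent. We set $x_Z(a)=x+Va$ and $\varphi_Z(a)\propto\varphi(x+Va)$. This is a Gibbs update, so $X$ follows the prior and is independent of $V$.

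In both schemes, let $J_Z$ be the absolute Jacobian of $\xi\circ x_Z$. Let $R_y(Z)$ be the set of solutions of $\xi(x_Z(a))=y$ with $J_Z(a)\ne0$. It has at most $2d^m$ elements. Give each root the weight $\varphi_Z(a)/J_Z(a)$, and let $W_y(Z)$ be the total weight.

By the area formula, $W_y(Z)$ is the density of $Y$ given $Z$ under the joint law. Hence the law of $Z$ given $Y=y$ is $\nu_y=W_y\,\nu/\rho(y)$. Given $(Y,Z)$, the root $a$ is chosen proportionally to its weight. It follows that $\mathbb E[W_Y(Z)J_Z(a)/\varphi_Z(a)]\le2d^m$. So, with probability at least $1-\delta$,
$$W_Y(Z)\le\frac{2d^m\varphi_Z(a)}{\delta\,J_Z(a)}.\tag{8}$$

The cold replica targets $\nu_y$. The hot replica targets $\nu$, which corresponds to relaxing the constraint completely.

> **Algorithm 1: Replica exchange of slices**
>
> **Require:** datum $y$, number of steps $t$.
>
> 1. Start with an empty cold replica $Z$, of weight $W_y(Z)=0$.
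> 2. Repeat $t$ times:
>    - Draw a hot replica $Z'\sim\nu$, and compute its roots and weights.
>    - Draw $U$ uniformly from $(0,1)$. If $U\,W_y(Z)<W_y(Z')$, exchange $Z$ and $Z'$.
> 3. Choose $a\in R_y(Z)$ proportionally to its weight and return $x_Z(a)$. Report failure if $Z$ is still empty.

Because the hot replica is refreshed exactly, the cold chain is an independence Metropolis chain with invariant law $\nu_y$. Each step solves one polynomial system in at most $m+1$ unknowns. In the flat scheme it also evaluates one $m$-dimensional integral of the prior. We treat these operations as exact.

Let $\mathsf P_y^t$ denote the law of the output.

**Lemma 4.7 (Coupling).** *Suppose that $\mathbb P(W_Y(Z)>\Lambda\rho(Y))\le\delta^2/2$ under the joint law. Then, with probability at least $1-\delta$, we have $\|\mathsf P_Y^t-\mu_Y\|_{\rm TV}\le\delta$ for all $t\ge2\Lambda\log(2/\delta)$.*

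*Proof.* Put $w=W_y/\rho(y)$. By Markov's inequality, $\nu_y(w>\Lambda)\le\delta/2$ for a set of data $y$ of probability at least $1-\delta$. Fix such a $y$.

Run a second cold replica $Z^*$, started from $\nu_y$, with the same $Z'$ and $U$. As long as $Z^*$ rejects, the inequality $w(Z)\le w(Z^*)$ persists. At the first acceptance by $Z^*$, both replicas therefore accept, and they agree from then on.

If $w(Z^*)\le\Lambda$, its acceptance probability is at least
$$\int\min(1,w/\Lambda)\,\mathrm d\nu\ge\frac{\nu_y(w\le\Lambda)}{\Lambda}\ge\frac1{2\Lambda}.$$
The output from $Z^*$ has law $\mu_y$. Hence the distance is at most $\delta/2+e^{-t/(2\Lambda)}$. ∎

### 4.4 Convergence Properties

**Theorem 4.8 (Dimension-free convergence).** *Let the prior be standard Gaussian, and use the spherical scheme. Each of the following holds with probability at least $1-\delta$ over $Y$.*

*(i) For all $t\ge(D/\delta)^{CD}$, we have $\|\mathsf P_Y^t-\mu_Y\|_{\rm TV}\le\delta$.*

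*(ii) If every root is instead given weight $1$, then for all $t$,*
$$\|\mathsf P_Y^t-\bar\mu_Y\|_{\rm TV}\le\exp\big(-t\,(\delta/D)^{CD}\big).$$

*Proof.* (i) Under the joint law, outside an event of probability $4\delta$, the event in (7) and inequality (8) hold, and $|\det\Gamma|\ge\tau\,\mathbb E|\det\Gamma|$ in (5). Then
$$W_Y(Z)\le\frac{2d^m}{\delta\,|\mathbb S^m|\,\tau^2\,\mathbb E|\det\Gamma|}=\frac B{\delta\tau}\le\frac{e^{K_0}}{\delta\tau}\,\rho(Y).$$
The factor $e^{K_0}/(\delta\tau)$ is at most $(D/\delta)^{CD}$. Use $\delta^2/8$ in place of $\delta$ and apply Lemma 4.7.

(ii) Now $W_y=\#R_y$. By (3) and the coarea formula, for almost every $y$ and all Borel $f\ge0$,
$$\mathbb E\sum_{a\in R_y(Z)}f(Za)=2(2\pi)^{m/2}\int_{\mathcal M_y}f\varphi\,\mathrm d\sigma.$$
The invariant law of the cold chain is proportional to $W_y\,\nu$, so its output has law $\bar\mu_y$. On the event in (7), with $y=Y$,
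$$\frac{\mathbb E_\nu W_y}{2d^m}=\frac{(2\pi)^{m/2}}{d^m}\int_{\mathcal M_y}\varphi\,\mathrm d\sigma\ \ge\ \frac{\rho_{\mathcal G}(y)}B\ \ge\ e^{-K_0}.\tag{9}$$

From any state, a proposal $Z'$ is accepted with probability at least $W_y(Z')/(2d^m)$. The transition kernel thus dominates $e^{-K_0}$ times the invariant law. The distance after $t$ steps is at most $(1-e^{-K_0})^t$. Use $\delta/2$ in place of $\delta$. ∎

Inequality (9) is a waist inequality for *typical* fibers: their Gaussian volume is bounded below in terms of $m$, $d$ and $\delta$ alone. It also gives exact samples from $\bar\mu_y$. Accept a hot slice with probability $\#R_y/(2d^m)$ and return a uniformly chosen root. The expected number of trials is at most $e^{K_0}$.

**Theorem 4.9 (Log-concave priors).** *Let $\varphi$ be any log-concave density, and use the flat scheme. With probability at least $1-\delta$ over $Y$, we have $\|\mathsf P_Y^t-\mu_Y\|_{\rm TV}\le\delta$ for all $t\ge(nD/\delta)^{CD}$.*

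*Proof.* Take $\varphi$ upper semicontinuous, and let $\mathcal K=\{\varphi\ge e^{-n/\delta}\|\varphi\|_\infty\}$. Every log-concave density satisfies $\mathbb E\log(\|\varphi\|_\infty/\varphi(X))\le n$ (Bobkov and Madiman, 2011). Hence $\mathbb P(X\notin\mathcal K)\le\delta$.

The scheme is affinely equivariant. By John's theorem we may assume $\mathbb B\subset\mathcal K\subset n\mathbb B$, where $\mathbb B$ is the unit ball. We then impose (2).

For $x_0\in\mathbb B$ and $0\le s\le1/2$, log-concavity gives $\varphi((1-s)x+sx_0)\ge e^{-ns/\delta}\varphi(x)$. Since $(1-s)^{-n}\le e^{ns/\delta}$,
$$(1-s)X+sx_0\ \text{ has density at most }\ e^{2ns/\delta}\varphi.\tag{10}$$

Let $f$ be a polynomial of degree at most $r$. By (10), the polynomial $s\mapsto\mathbb Ef((1-s)X+sx_0)$ is bounded by $e^2\,\mathbb E|f(X)|$ on $[0,\delta/n]$. Extrapolating to $s=1$ with (T5) gives
$$\max_{\mathbb B}|f|\le e^2(4n/\delta)^r\,\mathbb E|f(X)|.\tag{11}$$
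We now bound $\rho(Y)$ and the two random factors in (8).

*The data density.* For $z\in\mathbb C^n$ with $|z|\le R$, apply (T5) in each variable to $f(\lambda\operatorname{Re}z+\lambda'\operatorname{Im}z)$ on the square $|\lambda|,|\lambda'|\le1/(2R)$. This gives $|f(z)|\le(4R+1)^{2r}\max_{\mathbb B}|f|$. By (2) and (11), the coefficients of $\omega$ are thus at most $(n/\delta)^{CD}$ on $\{|z|\le2n^2\}$.

By Theorem 4.1, the set $\mathcal E=\xi(\mathcal K\cap\mathcal G)$ has volume at most $(nD/\delta)^{CD}$. It contains $Y$ with probability at least $1-2\delta$. Also $\mathbb P(Y\in\mathcal E,\ \rho(Y)\le\delta/|\mathcal E|)\le\delta$. So $\rho(Y)\ge(nD/\delta)^{-CD}$ with probability at least $1-3\delta$.

*The Jacobian.* Applying (11) to centered linear functions gives $\operatorname{Cov}(X)\succeq(\delta/30n)^2I$. The columns $v_i$ are independent and centered, with covariance $2\operatorname{Cov}(X)$, and they are independent of $X$. Expanding in an eigenbasis of the covariance gives
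$$\mathbb E\,\omega_X(v_1,\dots,v_m)^2\ge(\delta/30n)^{2m}.$$
Now $Q(X)J_Z(a)=|\omega_X(v_1,\dots,v_m)|$ is the absolute value of a polynomial of degree at most $2D$ in the log-concave vector $(X,V)$. By (T2) and Markov's inequality for $Q$, we have $J_Z(a)\ge(nD/\delta)^{-CD}$ with probability at least $1-2\delta$.

*The slice density.* Let $0<|v|\le1/2$. Apply (10) with $s=|v|$, once for $x_0=0$ and once for $x_0=(1-s)v/s$. The laws of $(1-s)X$ and $(1-s)(X+v)$ are then both within $2ns/\delta$ of the prior in total variation. Therefore
$$\mathbb E\Big(1-\frac{\varphi(X+v)}{\varphi(X)}\Big)_+\le\frac{4n|v|}\delta.\tag{12}$$

With probability at least $1-2m\delta$, all columns of $V$ have norm at most $2n$. Condition on such a $V$, and put $\epsilon=\delta^2/(16n^2m)$. For $v=Vb$ with $b\in[0,\epsilon]^m$, the right side of (12) is at most $\delta/2$. Average over $b$ and apply Markov's inequality. With conditional probability at least $1-\delta$,
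$$\varphi_Z(a)=\frac{\varphi(X)}{\int\varphi(X+Vb)\,\mathrm db}\le2\epsilon^{-m}.$$

Together with (8), the three bounds give $W_Y(Z)\le(nD/\delta)^{CD}\rho(Y)$ outside an event of probability $Cm\delta$. Use $c\delta^2/m$ in place of $\delta$ and apply Lemma 4.7. ∎

## 5 Case Studies

### 5.1 Sign Ambiguities

Exponential dependence on $m$ and $d$ is necessary in Theorem 4.5. Take $n=md$ and $\xi_j(x)=\prod_{i=1}^dx_{j,i}$. When all $y_j\ne0$, the fiber avoids the coordinate hyperplanes and meets exactly $2^{(d-1)m}$ orthants. By symmetry these orthants have equal posterior mass.

At least $(1-\delta)2^{(d-1)m}$ components are therefore needed, almost surely. For fixed $d$ and $\delta$, the logarithm of the optimal bound lies between constant multiples of $m$ and $m\log(2m)$.

### 5.2 Atypical Data

The restriction to typical data cannot be removed. Let $\xi(x)=\sum_i(x_i^2-1)^2$. Every $y\in(0,1)$ is a regular value, and its fiber avoids the coordinate hyperplanes. By symmetry, each component has mass at most $2^{-n}$.

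Now add the term $(\sum_iw_ix_i)^2$, where the integers $w_i$ admit a signed sum equal to zero. Every fiber with $0<y<(1+\sum_i|w_i|)^{-2}$ is nonempty. Its points satisfy $|x_i-\operatorname{sgn}x_i|\le\sqrt y$, and hence $|\sum_iw_i\operatorname{sgn}x_i|<1$. Any point of such a fiber thus solves the NP-hard partition problem.

### 5.3 Positive Parameters

Rate parameters in biological models usually have priors on the positive orthant. Suppose that the prior has a density and is the law of $h(X')$, where $X'$ is standard Gaussian and the coordinates of $h$ are ratios of polynomials of degree at most two with a common denominator. Then $\xi\circ h$ satisfies Assumption 3.1 with degree $2d$. The map $h$ carries posterior to posterior and components into components.

Theorems 4.5 and 4.8(i) therefore hold for these priors, with Algorithm 1 run on $\xi\circ h$. Examples are all nondegenerate Gaussians, independent exponential or Laplace coordinates, and the uniform law on a simplex.

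## 6 Discussion

For rational constraints and a Gaussian prior, the disconnectedness that a sampler typically faces is governed by the number and degree of the constraints. The number of parameters, the curvature of the fiber and the conditioning of the equations do not enter.

The results have three limitations. First, the rates concern exchange of slices; we do not obtain a rate for the normal-projection exchange of Wang and Han (2026). Second, root finding is treated as exact, and the numerical precision it requires can still depend on the coefficients. Third, the constants have not been optimized, so the bounds are not intended as practical run lengths.

Two questions remain open. The exponent in Theorem 4.5 is cubic in $d$, up to a logarithm, while the lower bound is linear in $d$. We also do not know whether a dimension-free component bound holds for every log-concave prior.
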